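# Exact Local Robust Efficiency after Polynomially Many Convex Subproblems for Strongly Convex Multiobjective Problems with Finitely Many Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uncertain multiobjective problems with $p$ scenarios, in which outcome sets are compared by the upper set less relation of a closed, convex, pointed and solid cone. The Newton and quasi-Newton methods for these problems reach stationarity only in the limit, and their analysis assumes that the limit is regular. We give a deterministic method that terminates and needs no regularity. Suppose that the scenario objectives are $\mu$-strongly convex with respect to the cone and have gradients bounded by $G$ on a closed convex feasible set. For every initial decision and every $\delta>0$, the method solves $O\big((1+G^2/(\mu\delta))^4(p\log p)^6\big)$ convex subproblems. The minimizer of the last one is exactly robust efficient in a ball of explicit radius, and its outcome set is worse than the initial one by at most $\delta$. The proof rests on the cube-root law for the overhang of a stack of blocks. For rational quadratic objectives with identity Hessians and the componentwise order, we obtain an exact rational solution in time polynomial in the input length and $G^2/\delta$. For arbitrary rational $\delta>0$, the same task reduces to a problem in PPAD $\cap$ PLS. Already with two objectives, it is at least as hard as the P-matrix linear complementarity problem.

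## 1. Introduction

In an uncertain multiobjective optimization problem (UMOP), a decision has one outcome vector for each scenario. Ehrgott et al. [1] proposed to compare decisions through their whole outcome sets. The resulting robust counterpart is a set optimization problem under the upper set less relation [2]. It has been treated by scalarization [1, 3] and by semi-infinite reformulation [4]. It is nonconvex even if all objectives are convex, because each outcome of a better decision may lie below any one of the outcomes of the old decision.

Descent methods for finitely many scenarios go back to Bouza et al. [5], who worked with the lower set less relation. For UMOPs, Ghosh et al. [6] developed a Newton method under strong convexity, and Gupta et al. [7] developed a quasi-Newton method. The convergence theorem of [7] states that regular accumulation points are stationary. It gives no iteration bound, and the removal of regularity is listed there as a future direction. For the lower set less relation, Raushan et al. [8] recently reported convergence without regularity and an $O(1/\sqrt k)$ rate for proximal gradient methods. None of these results bounds the work needed to reach an efficient point, or to come within a given distance of one.

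For strongly convex objectives, a single robust efficient point is easy to obtain: minimize the worst case of a weighted sum. The purpose of [6, 7] is to reach the solutions that such scalarizations miss, by improving an arbitrary initial decision $x_0$. This raises the following question. *How much work is needed to find a locally robust efficient decision that is, up to a tolerance $\delta$, no worse than $x_0$?*

We prove the following results.

1. For strongly convex objectives, a number of convex subproblems polynomial in $p$ and $G^2/(\mu\delta)$ suffices, for every cone and every $x_0$ (Theorem 4.2). The tolerance concerns only the comparison with $x_0$. Local efficiency holds exactly, for the unperturbed objectives.
2. If the gradients are also Lipschitz continuous, then approximating this solution to distance $\varepsilon$ costs only an additive $O(\log(1/\varepsilon))$ further gradient evaluations (Corollary 4.1). If the maximal and weakly maximal outcomes of $x_0$ coincide, the tolerance can be removed. The bound then depends on the available improvement (Corollary 4.2).
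3. For quadratic objectives, an exact algorithm with polynomial dependence on $\log(1/\delta)$ would solve the P-matrix linear complementarity problem in polynomial time (Theorem 5.2). Whether this is possible is a long-standing question [9]. Taking $\delta=0$, or asking for global efficiency, makes the task NP-hard (Proposition 5.1).

General results on local search give approximate local optima [10], or exact local optima of randomly perturbed instances [11]. Our approach uses a freedom that is particular to the set order: many scalarizations certify efficiency for the same problem. We move the concave kinks of a scalarization away from the current outcomes, so that it becomes convex near the iterate. Then we minimize a convex majorant. A short step yields an exact local solution, and a long step yields a definite decrease.

The difficulty is that the repeated changes accumulate. We control them with the estimate by which Paterson et al. [12] bounded the maximum overhang of a stack of blocks. That estimate is theirs. Its use in an optimization method is, to our knowledge, new.

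The paper is organized as follows. Section 2 fixes the notation and assumptions. Section 3 gives sufficient conditions for robust efficiency. Section 4 presents the method and its analysis. Section 5 treats the computational complexity of quadratic problems, and Section 6 concludes.

## 2. Notation and Preliminaries

We write $[p]:=\{1,\dots,p\}$, $\mathbf 1$ for the all-ones vector, and $\mathcal N[x,\rho]$ for the closed Euclidean ball with centre $x$ and radius $\rho$. Let $K\subset\mathbb R^m$ be a closed, convex, pointed and solid cone with dual cone $K^*$, and fix $e\in\operatorname{int}(K)$. The relations $y\preceq z$ and $y\prec z$ mean $z-y\in K$ and $z-y\in\operatorname{int}(K)$, respectively.

The uncertainty set is $U=\{\xi_1,\dots,\xi_p\}$ with $p\ge2$. The feasible set $S\subseteq\mathbb R^n$ is nonempty, closed and convex. The maps $F_i:=F(\cdot,\xi_i):\mathbb R^n\to\mathbb R^m$ are continuously differentiable, and $F_U(x):=\{F_i(x):i\in[p]\}$.

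An outcome $z\in F_U(x)$ is *maximal* if no other outcome lies in $z+K$. It is *weakly maximal* if no outcome lies in $z+\operatorname{int}(K)$. We denote by $\mathcal I(x)$ the set of all $i$ for which $F_i(x)$ is maximal.

**Definition 2.1** ([1, 2]). For $C,D\subseteq\mathbb R^m$, write $C\preceq^uD$ if $C\subseteq D-K$, and $C\prec^uD$ if $C\subseteq D-\operatorname{int}(K)$. Given $V\subseteq\mathbb R^n$, a point $\bar x\in S\cap V$ is

(i) *robust efficient on $V$* if no $y\in S\cap V$ with $y\ne\bar x$ satisfies $F_U(y)\preceq^uF_U(\bar x)$;

(ii) *weakly robust efficient on $V$* if no $y\in S\cap V$ satisfies $F_U(y)\prec^uF_U(\bar x)$.

The word *locally* means that $V$ can be chosen as a ball around $\bar x$. Notion (i), called strict efficiency in [1], implies notion (ii).

Let $W:=\{w\in K^*:w^\top e=1\}$. The Gerstewitz function is
$$\Theta_e(z):=\min\{t:te\in z+K\}=\max_{w\in W}w^\top z .$$
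It is sublinear and monotone, and $\Theta_e(z+te)=\Theta_e(z)+t$. We compare two decisions by the usual scalarization of the set relation (cf. [4]),
$$\psi(y,x):=\max_{i\in[p]}\min_{j\in[p]}\Theta_e\big(F_i(y)-F_j(x)\big).$$
Thus $\psi(y,x)\le t$ if and only if $F_U(y)\preceq^uF_U(x)+te$, and $\psi(y,x)<0$ if and only if $F_U(y)\prec^uF_U(x)$. Reflexivity and transitivity of $\preceq^u$ give
$$\psi(x,x)\le0,\qquad \psi(z,x)\le\psi(z,y)+\psi(y,x).\tag{2.1}$$

**Assumption A.** There are constants $G>0$, $\mu>0$ and $\nu\ge0$ such that, for all $i\in[p]$ and $w\in W$,

(i) $\|\nabla(w^\top F_i)(x)\|\le G$ for all $x\in S$;

(ii) $w^\top F_i+\frac\nu2\|\cdot\|^2$ is $\mu$-strongly convex on $S$.

Our main case is the strongly convex one, $\nu=0$. Positive values of $\nu$ allow nonconvex objectives.

**Lemma 2.1.** *Let (ii) hold with $\nu=0$, let $x_0\in S$, and put $G_0:=\max_{i,w}\|\nabla(w^\top F_i)(x_0)\|$. Then, for all $x\in S$,*
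$$\psi(x,x_0)\ge\tfrac\mu2\|x-x_0\|^2-G_0\|x-x_0\|\ge-G_0^2/(2\mu).$$

*Proof.* Fix $w\in W$ and choose $i$ to maximize $w^\top F_i(x_0)$. For every $j$,
$$\Theta_e(F_i(x)-F_j(x_0))\ge w^\top F_i(x)-w^\top F_i(x_0).$$
Now apply the strong convexity of $w^\top F_i$. ∎

**Remark 2.1.** When $\nu=0$, condition (i) can always be arranged. By Lemma 2.1, the set $\{x\in S:\psi(x,x_0)\le\delta\}$ lies within distance $2G_0/\mu+\sqrt{2\delta/\mu}$ of $x_0$. By (2.1), if this set contains $\bar x$, then it contains every $y\in S$ with $F_U(y)\preceq^uF_U(\bar x)$. Hence we may intersect $S$ with a box containing this ball without affecting the efficiency of such a point $\bar x$.

## 3. Optimality Conditions

We begin with a local observation about maximal outcomes.

**Lemma 3.1.** *If $y$ is sufficiently close to $x$ and $F_U(y)\preceq^uF_U(x)$, then $F_i(y)\preceq F_i(x)$ for all $i\in\mathcal I(x)$.*

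*Proof.* The cone is closed and there are finitely many pairs $(i,j)$. Hence, for $y$ close to $x$, the relation $F_i(y)\preceq F_j(x)$ implies $F_i(x)\preceq F_j(x)$. For $i\in\mathcal I(x)$, this forces $F_j(x)=F_i(x)$. ∎

The nonconvexity caused by the set order comes from the minimum in $\psi$. We next construct a family of substitutes for this minimum.

**Definition 3.1.** A *chord move* of length $\ell$ replaces a convex function $g:\mathbb R\to\mathbb R$, on a compact interval of length $\ell$, by the affine function that agrees with $g$ at the two endpoints. A *profile* is a function obtained from $g_0(s):=|s|/2$ by finitely many chord moves.

A chord move takes the maximum of $g$ and a secant line, so it does not decrease $g$. Every profile is convex, piecewise linear and $\frac12$-Lipschitz, and it equals $g_0$ outside a compact set. In particular,
$$0\le g-g_0\le g(0).\tag{3.1}$$

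**Definition 3.2.** Fix a binary tree of depth $d:=\lceil\log_2p\rceil$ with leaves $1,\dots,p$. A *tournament* assigns a profile $g_v$ to each inner node $v$. For $y\in\mathbb R^p$, put $M_j(y):=y_j$ at a leaf $j$. At a node $v$ with children $v'$ and $v''$, put
$$M_v(y):=\tfrac12\big(M_{v'}(y)+M_{v''}(y)\big)-g_v\big(M_{v'}(y)-M_{v''}(y)\big).$$
The function at the root is denoted by $M$. In the *initial tournament*, all profiles equal $g_0$, so that $M(y)=\min_jy_j$.

**Lemma 3.2.** *Every tournament has the following properties.*

(i) *Each $M_v$ is concave and nondecreasing, and $M_v(y+t\mathbf 1)=M_v(y)+t$. Hence $M_v$ is $1$-Lipschitz with respect to $\|\cdot\|_\infty$.*

(ii) $\min_jy_j-d\max_vg_v(0)\le M(y)\le\min_jy_j$.

(iii) *A chord move at any node does not increase $M$.*

*Proof.* For a profile $g$, let $\Gamma(a,b):=\frac{a+b}2-g(a-b)$. This function is concave, and $\Gamma(a+t,b+t)=\Gamma(a,b)+t$. It is nondecreasing in both arguments because $g$ is $\frac12$-Lipschitz. By (3.1),
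$$\min\{a,b\}-g(0)\le\Gamma(a,b)\le\min\{a,b\}.$$
Raising $g$ does not increase $\Gamma$. All three statements follow by induction from the leaves to the root. ∎

Given a tournament and a reference point $\hat x\in S$, define
$$Y_i(x):=\big(\Theta_e(F_i(x)-F_j(\hat x))\big)_{j\in[p]},\qquad \Psi(x):=\max_{i\in[p]}M(Y_i(x)).\tag{3.2}$$

**Proposition 3.1.** *For every tournament, every reference point and all $x,y\in S$,*
$$\psi(y,x)\ge\Psi(y)-\Psi(x).$$
*Consequently, a unique minimizer of $\Psi$ on $S\cap V$ is robust efficient on $V$.*

*Proof.* Let $t:=\psi(y,x)$. For each $i$ there is an $i'$ with $F_i(y)\preceq F_{i'}(x)+te$. Then $Y_i(y)\le Y_{i'}(x)+t\mathbf 1$ componentwise. Lemma 3.2(i) gives $M(Y_i(y))\le\Psi(x)+t$. ∎

This conclusion is exact however far $M$ is from the minimum. What it requires is that the same $M$ be used for all scenarios.

## 4. Flattening Method and Its Convergence Analysis

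**Definition 4.1.** Let $r>0$ and $y^1,\dots,y^p\in\mathbb R^p$. To *flatten* a tournament at these points with mesh $r$, visit its inner nodes, children before parents. At a node $v$, compute $s_i:=M_{v'}(y^i)-M_{v''}(y^i)$ using the profiles already updated. Then apply a chord move to $g_v$ on each connected component of
$$\bigcup_{i\in[p]}\Big[\,r\lfloor s_i/r\rfloor-2r,\ \ r\lceil s_i/r\rceil+2r\,\Big].$$

At each node, the moves of one flattening have total length at most $5pr$.

**Lemma 4.1.** *After flattening, for each $i$ there is an affine function $T_i(y)=\alpha_i^\top y+\gamma_i$ with $\alpha_i\ge0$ and $\alpha_i^\top\mathbf 1=1$ such that $M\le T_i$ on $\mathbb R^p$, and $M(y)=T_i(y)$ whenever $\|y-y^i\|_\infty\le r$.*

*Proof.* We show by induction that each $M_v$ is affine on the cube $\|y-y^i\|_\infty\le r$. This is clear at the leaves. If it holds at $v'$ and $v''$, then $M_{v'}-M_{v''}$ is affine on the cube. By Lemma 3.2(i), its values there lie in $[s_i-2r,s_i+2r]$. The profile $g_v$ is affine on this interval, which completes the induction.

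Let $T_i$ be the affine function that agrees with $M$ on the cube. Its stated properties follow from Lemma 3.2(i). ∎

The method will gain an amount of order $r^2$ per flattening, so it may need $N\sim r^{-2}$ flattenings. Adding up their individual effects on $M$ gives an error bound of order $rN$. Even a bound of order $r\sqrt N$ would not tend to zero with $r$. The next lemma gives $rN^{1/3}$.

The lemma is a version of [12, Lemmas 5.2 and 5.10]. In the language of [12], $g''$ is a mass distribution, a chord move is an extreme move, and the quantity $E$ below is the spread. We include a proof that allows unequal lengths.

**Lemma 4.2.** *If $g$ is obtained from $g_0$ by chord moves of lengths $\ell_1,\dots,\ell_J$, then*
$$g(0)^3\le\frac16\sum_{k=1}^J\ell_k^3 .$$
*Consequently, after at most $N$ flattenings of the initial tournament with mesh $r$,*
$$\min_jy_j-3dprN^{1/3}\le M(y)\le\min_jy_j\qquad\text{for all }y\in\mathbb R^p.\tag{4.1}$$

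*Proof.* Put $h:=g(0)$. The function $g-g_0$ is nonnegative and $1$-Lipschitz, and it equals $h$ at $0$. Therefore
$$\int_{\mathbb R}(g-g_0)\ge h^2.$$
Define $E(g):=\int_{\mathbb R}\big(\frac14-(g')^2\big)$, so that $E(g_0)=0$. The integrand is the product of $\frac12-g'$ and $\frac12+g'$, and both factors lie in $[0,1]$. Hence
$$E(g)\le\int_{-\infty}^0\big(\tfrac12+g'\big)+\int_0^\infty\big(\tfrac12-g'\big)=2h .$$

Let $g_k$ be the profile after the $k$th move. Let $I_k$ be the interval of this move, with midpoint $c_k$, and put $\eta_k:=g_k-g_{k-1}$. The function $\eta_k$ vanishes outside the interior of $I_k$, and $g_k'$ is constant in this interior. So $\int g_k'\eta_k'=0$, which gives
$$E(g_k)-E(g_{k-1})=\int(\eta_k')^2 .$$
Integration by parts and the Cauchy–Schwarz inequality yield
$$\int\eta_k=-\int_{I_k}(s-c_k)\,\eta_k'(s)\,ds\le\Big(\frac{\ell_k^3}{12}\Big)^{1/2}\big(E(g_k)-E(g_{k-1})\big)^{1/2}.$$
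Summing over $k$ and using the Cauchy–Schwarz inequality again, we obtain
$$h^2\le\Big(\frac1{12}\sum_k\ell_k^3\Big)^{1/2}(2h)^{1/2}.$$
This is the first claim.

At a fixed node, one flattening contributes at most $(5pr)^3$ to the sum of cubes. Thus $g_v(0)\le5pr(N/6)^{1/3}\le3prN^{1/3}$, and (4.1) follows from Lemma 3.2(ii). ∎

We can now state the method.

---

**Algorithm 1. Flattening method for the robust counterpart of a UMOP**

**Step 0.** Choose $x_0\in S$ and $\delta>0$. Set $k:=0$ and
$$\kappa:=\frac{G^2}{\mu\delta},\qquad q:=\lceil288\,d^2p^2\kappa\rceil,\qquad r:=\frac{\delta}{3dpq},\qquad\rho:=\frac r{2G},\qquad\tau:=\frac{\mu\rho^2}4 .$$

**Step 1.** Begin a new *cycle*: set $\hat x:=x_k$, define $Y_i$ by (3.2), and take the initial tournament.

**Step 2.** Flatten the current tournament at $Y_1(x_k),\dots,Y_p(x_k)$ with mesh $r$. With $T_i$ from Lemma 4.1, put
$$\Phi_k(x):=\max_{i\in[p]}T_i(Y_i(x))+\frac\nu2\|x-x_k\|^2 .$$

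**Step 3.** Find $x_{k+1}\in S$ with $\Phi_k(x_{k+1})\le\min_S\Phi_k+\tau$.

**Step 4.** If $\Phi_k(x_{k+1})\ge\Phi_k(x_k)-\tau$, stop and return $\bar x:=\operatorname{argmin}_S\Phi_k$.

**Step 5.** Set $k:=k+1$. If $\psi(x_k,\hat x)\le-\delta$, the cycle is *completed*; go to Step 1. Otherwise, go to Step 2.

---

The steps are well defined. Under Assumption A, each function
$$x\mapsto\Theta_e(F_i(x)-F_j(\hat x))+\tfrac\nu2\|x-x_k\|^2$$
is a maximum of $\mu$-strongly convex functions on $S$. Since $\Phi_k$ is a maximum of convex combinations of these functions, it is $\mu$-strongly convex and has a unique minimizer on $S$.

**Theorem 4.1.** *Let Assumption A hold, and suppose that $\Delta:=-\inf_{x\in S}\psi(x,x_0)$ is finite. Then Algorithm 1 stops after at most $(1+\Delta/\delta)q^3$ iterations. If it completes $s$ cycles, then its output satisfies*
$$\psi(\bar x,x_0)\le(1-s)\delta.\tag{4.2}$$
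*Moreover, for all $y\in S\cap\mathcal N[\bar x,\rho]$,*
$$\psi(y,\bar x)\ge\frac{\mu-\nu}2\|y-\bar x\|^2-\nu\rho\|y-\bar x\|.\tag{4.3}$$

*Proof.* Put $N:=q^3$. The parameters satisfy
$$3dprN^{1/3}=\delta,\qquad N\tau=\frac{q\delta}{144\,d^2p^2\kappa}\ge2\delta .$$
Let $\Psi_k$ be the function (3.2) after Step 2 of iteration $k$. Each component of $Y_i$ is $G$-Lipschitz on $S$, and $2G\rho=r$. Hence Lemma 4.1 gives
$$\Psi_k(x)+\tfrac\nu2\|x-x_k\|^2\le\Phi_k(x),\quad\text{with equality on }S\cap\mathcal N[x_k,2\rho].\tag{4.4}$$
If $k$ is among the first $N$ iterations of its cycle, then (4.1) gives
$$\psi(x,\hat x)-\delta\le\Psi_k(x)\le\psi(x,\hat x)\qquad\text{for all }x\in S.\tag{4.5}$$

*Number of iterations.* In the first iteration of a cycle, $x_k=\hat x$, and so $\Psi_k(x_k)\le0$. If iteration $k$ does not stop, then (4.4) gives
$$\Psi_k(x_{k+1})\le\Phi_k(x_{k+1})<\Phi_k(x_k)-\tau=\Psi_k(x_k)-\tau .$$
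Within a cycle, $\Psi_{k+1}\le\Psi_k$ by Lemma 3.2(iii). In particular, $\Psi_k(x_k)\le0$ in every iteration.

Suppose that $k$ is the $N$th iteration of a cycle and does not stop. Then $\Psi_k(x_{k+1})<-N\tau\le-2\delta$. By (4.5), $\psi(x_{k+1},\hat x)<-\delta$, so the cycle is completed. Thus every cycle has at most $N$ iterations, and (4.5) always holds.

After $s$ completed cycles, (2.1) shows that the reference point satisfies $\psi(\hat x,x_0)\le-s\delta$. Hence $s\le\Delta/\delta$, which proves the iteration bound.

*Comparison with $x_0$.* Let $k$ be the last iteration. Then
$$\Psi_k(\bar x)\le\Phi_k(\bar x)\le\Phi_k(x_k)=\Psi_k(x_k)\le0 .$$
By (4.5), $\psi(\bar x,\hat x)\le\delta$. Now (2.1) gives (4.2).

*The local inequality.* Strong convexity and Steps 3 and 4 give
$$\tfrac\mu2\|x_k-\bar x\|^2\le\Phi_k(x_k)-\Phi_k(\bar x)\le2\tau=\tfrac\mu2\rho^2 .$$
So $\|x_k-\bar x\|\le\rho$, and equality holds in (4.4) throughout $S\cap\mathcal N[\bar x,\rho]$. For $y$ in this set, Proposition 3.1 yields
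$$\begin{aligned}
\psi(y,\bar x)&\ge\Psi_k(y)-\Psi_k(\bar x)\\
&=\Phi_k(y)-\Phi_k(\bar x)-\tfrac\nu2\big(\|y-x_k\|^2-\|\bar x-x_k\|^2\big)\\
&\ge\tfrac\mu2\|y-\bar x\|^2-\tfrac\nu2\big(\|y-\bar x\|^2+2\rho\|y-\bar x\|\big).
\end{aligned}$$
This is (4.3). ∎

Our main result is the strongly convex case.

**Theorem 4.2 (Exact termination).** *Let Assumption A hold with $\nu=0$. For every $x_0\in S$ and $\delta>0$, Algorithm 1 stops after at most*
$$\Big(1+\frac\kappa2\Big)\big\lceil288\,d^2p^2\kappa\big\rceil^3=O\big((1+\kappa)^4(p\log p)^6\big),\qquad\kappa=\frac{G^2}{\mu\delta},$$
*iterations. Its output satisfies $F_U(\bar x)\preceq^uF_U(x_0)+\delta e$ and is robust efficient on $\mathcal N[\bar x,\rho]$, where $\rho=\delta/(6Gdpq)$.*

*Proof.* Lemma 2.1 gives $\Delta/\delta\le\kappa/2$, so Theorem 4.1 applies. By (4.3), $\psi(y,\bar x)\ge\frac\mu2\|y-\bar x\|^2>0$ for all $y\ne\bar x$ in $S\cap\mathcal N[\bar x,\rho]$. ∎

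The accuracy to which $\bar x$ is wanted affects only the last subproblem.

**Corollary 4.1.** *In Theorem 4.2, suppose also that every $\nabla(w^\top F_i)$ is $L$-Lipschitz on $S$, with $L\ge\mu$. For $0<\varepsilon<\rho$, a point within distance $\varepsilon$ of $\bar x$ can be found with at most*
$$\Big(1+\frac\kappa2\Big)q^3\Big\lceil\frac{4L}\mu\ln q\Big\rceil+\Big\lceil\frac{2L}\mu\ln\frac\rho\varepsilon\Big\rceil$$
*evaluations of the Jacobian of $(F_1,\dots,F_p)$.*

*Proof.* We use the gradient method for minimax problems; cf. [13, Section 2.3]. Let $\ell_x$ be obtained from $\Phi_k$ by replacing each $F_i$ with its linearization at $x$, keeping the vectors $F_j(\hat x)$ fixed. Then $\ell_x$ is convex, and on $S$
$$\ell_x(y)+\tfrac\mu2\|y-x\|^2\le\Phi_k(y)\le\ell_x(y)+\tfrac L2\|y-x\|^2 .$$
Let $x^+$ minimize the right-hand side over $S$. Then $\Phi_k(x^+)\le\Phi_k(y)+\frac{L-\mu}2\|y-x\|^2$ for all $y\in S$. Take $y=x+\frac\mu L(x^*-x)$, where $x^*$ minimizes $\Phi_k$ on $S$. Strong convexity gives
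$$\Phi_k(x^+)-\Phi_k(x^*)\le(1-\mu/L)\big(\Phi_k(x)-\Phi_k(x^*)\big).$$

Since $\Phi_k$ is $G$-Lipschitz and $\mu$-strongly convex, the gap at $x_k$ is at most $2G^2/\mu=288d^2p^2\kappa^2q^2\tau\le q^4\tau$. This bounds the cost of Step 3. In the last iteration, the gap at $x_k$ is at most $\mu\rho^2/2$. So $j$ steps from $x_k$ lead to within $\rho(1-\mu/L)^{j/2}$ of $\bar x$. ∎

The first of the two regularity conditions in [5, 7] removes the tolerance when it is imposed at the initial point, where it can be checked.

**Corollary 4.2.** *Let Assumption A hold with $\nu=0$, and let every weakly maximal outcome of $x_0$ be maximal. Put $\pi(i):=i$ for $i\in\mathcal I(x_0)$. For the other $i$, choose $\pi(i)$ with $F_i(x_0)\prec F_{\pi(i)}(x_0)$. Let $x'$ minimize*
$$\Phi(x):=\max_i\Theta_e\big(F_i(x)-F_{\pi(i)}(x_0)\big)$$
*on $S$, and put $\delta_0:=-\Phi(x')\ge0$. If $\delta_0=0$, then $x_0$ is locally robust efficient. Otherwise, Algorithm 1 started at $x'$ with $\delta=\delta_0$ returns, within the bound of Theorem 4.2, a locally robust efficient $\bar x$ with $F_U(\bar x)\preceq^uF_U(x_0)$.*

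*Proof.* We have $\Phi(x_0)=0$. If $y$ is close to $x_0$ and $F_U(y)\preceq^uF_U(x_0)$, then Lemma 3.1 and continuity give $\Phi(y)\le0$. When $\delta_0=0$, uniqueness of the minimizer forces $y=x_0$. When $\delta_0>0$, we have $\psi(x',x_0)\le\Phi(x')=-\delta_0$. The claim then follows from Theorem 4.2 and (2.1). ∎

**Remark 4.1.** When $\nu=0$, every point $x^*$ that is robust efficient on all of $S$ is a limit of outputs. Indeed, $\psi(\bar x,x^*)\le\delta+G\|x_0-x^*\|$. As $x_0\to x^*$ and $\delta\to0$, the outputs stay bounded by Lemma 2.1. Each accumulation point $y$ satisfies $\psi(y,x^*)\le0$ and hence equals $x^*$.

**Remark 4.2.** For nonconvex objectives with bounded, $L$-Lipschitz gradients and finite $\Delta$, Theorem 4.1 applies with $\mu=L$ and $\nu=2L$. In this case it gives only approximate stationarity. By (4.3), no feasible unit direction at $\bar x$ improves the outcome set at a rate greater than $2L\rho\le L\delta/G$.

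## 5. Computational Complexity

In this section, $S=\mathbb R^n$, $K=\mathbb R^m_+$ and $e=\mathbf 1$. The components of $F_i$ are
$$f_{il}(x)=\tfrac12\|x\|^2+a_{il}^\top x+b_{il},\qquad i\in[p],\ l\in[m],$$
with rational data. The location example in [7, Section 5] has this form. All Hessians equal the identity, so curvature plays no role in the difficulty of the following problem.

**Problem LRE.** Given these data, a rational $x_0$ and a rational $\delta\ge0$, find a rational, locally weakly robust efficient $\bar x$ with $\psi(\bar x,x_0)\le\delta$.

As in Lemma 2.1, we put $G_0:=\max_{i,l}\|\nabla f_{il}(x_0)\|$. For the search classes PPAD and PLS, see [14, 15].

**Theorem 5.1.** *For $\delta>0$, the following hold.*

(i) *LRE can be solved in time polynomial in the input length and $G_0^2/\delta$.*

(ii) *LRE reduces, in time polynomial in the input length alone, to a problem in* PPAD $\cap$ PLS.

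*In both cases, the point obtained is locally robust efficient.*

*Proof.* After a translation, we may assume that $x_0=0$.

(i) Choose a rational $R$ between $2G_0+\sqrt{2\delta}$ and twice this number. By Remark 2.1, we may run Algorithm 1 on $[-R,R]^n$ with $\mu=1$, $\nu=0$ and $G=(n+1)R$. Then $\kappa=O(n^2(1+G_0^2/\delta))$. The subproblem objective is
$$\Phi_k(x)=\tfrac12\|x\|^2+\max_i\Big(\gamma_i+\sum_j\alpha_{ij}\max_l\big(a_{il}^\top x+b_{il}-f_{jl}(\hat x)\big)\Big).$$
With $p^2+1$ auxiliary variables, its minimization is a convex quadratic program. Such programs can be solved exactly in polynomial time [16].

It remains to bound the lengths of the numbers. In Step 3, round the minimizer to a fixed rational grid of the box, with error at most $\tau/G$. This is permitted because $\Phi_k$ is $G$-Lipschitz. It gives all iterates polynomial length.

Every profile has its breakpoints in $r\mathbb Z$. Its values on $r\mathbb Z$ are $r$ times fractions whose common denominator divides $2\prod_k(\ell_k/r)$. This product has at most $pq^3$ factors, each an integer not exceeding $5p$. Hence the profiles have polynomial length. So do the functions $T_i$, which are obtained by composing affine pieces along the tree.

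(ii) Let $\beta:=\max_{i,l}|b_{il}|$. Choose a rational $\theta\in(0,1)$ of polynomial length with $\theta(2G_0^2+3\beta)\le\delta/2$. Define
$$u_j(z):=(1-\theta)\max_l(z_l-b_{jl})+\frac\theta m\sum_lz_l,\qquad u:=\min_ju_j,\qquad\Upsilon(x):=\max_iu(F_i(x)).$$
The term $\frac12\|x\|^2$ cancels in $\Upsilon(x)-\psi(x,0)$. The choice of $\theta$ therefore gives $|\Upsilon(x)-\psi(x,0)|\le\delta/2$ whenever $\|x\|\le G_0$.

For $\lambda$ in the unit simplex of $\mathbb R^{pm}$, let $x(\lambda):=-\sum\lambda_{il}a_{il}$. This is the unique minimizer of $\sum\lambda_{il}f_{il}$. Call $\lambda$ a *certificate* if $x=x(\lambda)$ satisfies
$$\Upsilon(x)\le\Upsilon(0),\qquad u(F_i(x))=\Upsilon(x)\ \text{ whenever }\lambda_{il}>0 .$$
The first condition gives $\psi(x,0)\le\delta$. Since $u$ is strictly increasing in each coordinate, the second gives $i\in\mathcal I(x)$ whenever $\lambda_{il}>0$. By Lemma 3.1 and uniqueness of the minimizer, $x$ is locally robust efficient. We show that finding a certificate belongs to both classes.

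*Membership in PLS.* For $\pi:[p]\to[p]$, let $t(\pi)$ and $x_\pi$ be the minimum value and the minimizer of $\max_iu_{\pi(i)}(F_i(\cdot))$. Both are rational and computable in polynomial time [16]. For a point $x$, let $\pi_x(i)$ be the first index $j$ with $u_j(F_i(x))=u(F_i(x))$.

Consider the local search over all $\pi$ with $t(\pi)\le\Upsilon(0)$. It has cost $t$, starts at $\pi_0$, and assigns to $\pi$ the single neighbour $\pi':=\pi_{x_\pi}$. We always have
$$t(\pi')\le\Upsilon(x_\pi)\le t(\pi).$$
At a local optimum, equality holds throughout, so $x_\pi$ minimizes $\max_iu_{\pi'(i)}(F_i(\cdot))$. Each $u_{\pi'(i)}(F_i(\cdot))$ is a maximum of convex combinations of $f_{i1},\dots,f_{im}$. The optimality condition thus gives $x_\pi=x(\lambda)$ for some $\lambda$ supported on scenarios with $u(F_i(x_\pi))=\Upsilon(x_\pi)$. Such a $\lambda$ is a certificate, and it can be found by linear programming.

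*Membership in PPAD.* With $x=x(\lambda)$, put
$$s_{il}(\lambda):=u(F_i(x))-\tfrac12\|x\|^2+a_{il}^\top x-\max_{l'}a_{il'}^\top x .$$
This function is piecewise linear. Let $\Pi$ be the Euclidean projection onto the simplex. Recall that $\Pi(v)=\max\{v-\vartheta\mathbf 1,0\}$, where $\vartheta=\max_k(\sigma_k-1)/k$ and $\sigma_k$ is the sum of the $k$ largest entries of $v$.

The self-map $\lambda\mapsto\Pi(\lambda+s(\lambda))$ of the simplex is therefore computed by a circuit of polynomial size. Its gates are rational constants, addition, maximum, and multiplication by rational constants. Finding an exact fixed point of such a circuit is in PPAD [15].

A fixed point $\lambda$ is supported on the largest entries of $s(\lambda)$. So $\lambda_{il}>0$ implies both $u(F_i(x))=\Upsilon(x)$ and $a_{il}^\top x=\max_{l'}a_{il'}^\top x$. Since $\sum\lambda_{il}a_{il}^\top x=-\|x\|^2$, one such pair has $a_{il}^\top x\le-\|x\|^2$. For this $i$, we have $F_i(x)\preceq F_i(0)$. Hence $\Upsilon(x)\le\Upsilon(0)$, and $\lambda$ is a certificate. ∎

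For the lower bounds we use one construction with $m=2$. Let $(\phi_j,\chi_j)$, $j\in[J]$, be pairs of affine functions. Let $B,\Lambda>0$, and let $c$ be a quadratic function with identity Hessian. The scenario objectives are
$$\begin{aligned}
E_j(x)&:=c(x)e+\Lambda B\,(j+1,-j),&&j=0,\dots,J,\\
V_j(x)&:=c(x)e+\Lambda B\,(j,-j)+\Lambda\,(\phi_j(x),\chi_j(x)),&&j\in[J].
\end{aligned}$$
Call $x$ *admissible* if $\min\{\phi_j(x),\chi_j(x)\}\le0$ and $\max\{\phi_j(x),\chi_j(x)\}\le B$ for all $j$.

**Lemma 5.1.** *Let $x_0$ be admissible.*

(i) *If $x$ is admissible, then $\psi(x,y)\le c(x)-c(y)$ for all $y$.*

(ii) *If $\psi(x,x_0)\le\delta$, then $\gamma:=(c(x_0)+\delta-c(x))/\Lambda$ is nonnegative, and $\min\{\phi_j(x),\chi_j(x)\}\le\gamma$ for all $j$.*

(iii) *Suppose that $\max\{\phi_j(x),\chi_j(x)\}<B$ for all $j$. Let $v$ satisfy $\nabla c(x)^\top v<0$, and let both $\phi_j$ and $\chi_j$ be nonincreasing along $v$ whenever $\min\{\phi_j(x),\chi_j(x)\}\ge0$. Then $x$ is not locally weakly robust efficient.*

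*Proof.* (i) Admissibility gives $V_j(x)\preceq E_{j-1}(x)$ or $V_j(x)\preceq E_j(x)$. Moreover, $E_k(x)=E_k(y)+(c(x)-c(y))e$.

(ii) By the same observation at $x_0$, every outcome of $x$ lies below some $E_k(x_0)+\delta e$. For the outcome $E_0(x)$, adding the two coordinates gives $\gamma\ge0$. For $V_j(x)$, the first coordinate gives $\phi_j(x)\le\gamma$ if $k<j$, and the second gives $\chi_j(x)\le\gamma$ if $k\ge j$.

(iii) Let $y=x+sv$ with $s>0$ small. Then $E_k(y)\prec E_k(x)$ for all $k$. If $\min\{\phi_j(x),\chi_j(x)\}\ge0$, then $V_j(y)\prec V_j(x)$. Otherwise, continuity gives $V_j(y)\preceq E_k(y)$ for some $k$. Hence $F_U(y)\prec^uF_U(x)$. ∎

A square matrix is a *P-matrix* if all its principal minors are positive. Given a P-matrix $A$ and a vector $w^0$, the problem P-LCP asks for $z$ with
$$\varrho(z):=\min\{z,\,Az+w^0\}=0,$$
where the minimum is componentwise. We use two facts from [17, Section 3.3]. First, the solution $z^*$ exists and is unique. Second, every P-matrix maps some positive vector to a positive vector.

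**Theorem 5.2.** *P-LCP reduces in polynomial time to LRE with $m=2$ and $\delta=1$. Thus $G_0^2/\delta$ cannot be replaced by its logarithm in Theorem 5.1(i), unless P-LCP is solvable in polynomial time.*

*Proof.* We may assume that $A\in\mathbb Z^{n\times n}$ and $w^0\in\mathbb Z^n$, with entries of absolute value at most an integer $H\ge1$. Put $C:=n!\,H^n$ and $w:=Az+w^0$. We need three estimates.

(a) For all $z,z'$, we have $\|z-z'\|_\infty\le C\|\varrho(z)-\varrho(z')\|_\infty$. Indeed, as in [18],
$$\varrho(z)-\varrho(z')=(I-D+DA)(z-z')$$
for a diagonal matrix $D$ with entries in $[0,1]$. The determinant of $I-D+DA$ is a convex combination of $1$ and the principal minors of $A$, so it is at least $1$. The entries of this matrix are at most $H$ in absolute value. The bound follows from Cramer's rule.

(b) For each $\sigma\in\{\pm1\}^n$, there is an $h$ with $\|h\|_\infty\le C$ such that $\sigma_ih_i\ge1$ and $\sigma_i(Ah)_i\ge1$ for all $i$. Indeed, $\operatorname{diag}(\sigma)A\operatorname{diag}(\sigma)$ is a P-matrix, so these $2n$ inequalities define a nonempty pointed polyhedron. By Cramer's rule, any vertex satisfies the bound.

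(c) By Cramer's rule again, every nonzero entry of $z^*$ is at least $1/C$.

We apply the construction with variables $x=(z,t)$. Set
$$t_0:=(n+1)H+1,\qquad Z:=C(2t_0+3),\qquad B:=(n+1)HZ,\qquad x_0:=(-\mathbf 1,t_0),$$
$$c(x):=\tfrac12\|z\|^2+\tfrac12(t+nCZ)^2,\qquad\Lambda:=3C^2(c(x_0)+1).$$
The pairs are $(z_i,w_i)$ for $i\in[n]$, together with $(\phi,\phi)$ for each of the functions
$$\phi=-z_i-t,\qquad\phi=-w_i-t,\qquad\phi=t-t_0-1 .$$
The point $x_0$ is admissible, and $\|\varrho(-\mathbf 1)\|_\infty\le t_0-1$.

Let $x=(z,t)$ solve LRE with $\delta=1$, and put $\gamma_0:=1/(3C^2)$. Since $c\ge0$, Lemma 5.1(ii) gives
$$t\le t_0+2,\qquad-t-\gamma_0\le\varrho_i(z)\le\gamma_0\quad\text{for all }i\in[n].\tag{5.1}$$
Applying (a) with $z'=-\mathbf 1$, we get $\|z\|_\infty\le Z$. Hence both members of every pair are smaller than $B$ at $x$.

Suppose that $t>0$. Put $\sigma_i:=-1$ if $\varrho_i(z)\ge0$, and $\sigma_i:=1$ otherwise. Take $h$ from (b), and let $v:=(h,-1)$. We check the hypotheses of Lemma 5.1(iii).

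- We have $\nabla c(x)^\top v=z^\top h-t-nCZ<0$.
- If $\varrho_i(z)\ge0$, then both $z_i$ and $w_i$ decrease along $v$.
- If $-z_i-t\ge0$ or $-w_i-t\ge0$, then $\sigma_i=1$. So both of these functions are nonincreasing along $v$.
- The function $t-t_0-1$ decreases along $v$.

Hence $x$ is not locally weakly robust efficient, which is a contradiction.

Therefore $t\le0$, and (5.1) gives $\|\varrho(z)\|_\infty\le\gamma_0$. By (a), $\|z-z^*\|_\infty\le1/(3C)$. By (c), the support of $z^*$ is $\{i:z_i>1/(2C)\}$. Solving one linear system now yields $z^*$. ∎

A routine reduction explains the two remaining restrictions of Theorem 4.2.

**Proposition 5.1.** *Let $m=2$. Then LRE is NP-hard for $\delta=0$. If weak robust efficiency is required on the whole space, the problem is NP-hard even when $\delta>0$ and $G_0^2/\delta=O(n)$.*

*Proof.* Take a 3-SAT formula in $n$ variables. Use $x=(z,t)$, $x_0=0$, $B=1$, $\Lambda=10$ and $c(x)=\frac12\|z\|^2+\frac12(t-1)^2$. The pairs are $(t-z_i,t+z_i)$ for each variable and $(\phi,\phi)$ for each clause. Here $\phi$ is $-t$ minus the sum of the three literals $\pm z_i$ of the clause. Note that $c(0)-c(x)=t-\frac12\|x\|^2$.

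Suppose that $\psi(x,0)\le\delta\le t$ and $t>0$. Lemma 5.1(ii) gives $\gamma\le t/5$. So $|z_i|\ge4t/5$ for all $i$, and every literal sum is at least $-6t/5$. Hence the signs of $z$ satisfy the formula. Conversely, if $\sigma\in\{\pm1\}^n$ satisfies the formula and $0<s\le1/(n+1)$, then $x^s:=s(\sigma,1)$ is admissible and $c(x^s)\le c(0)-s/2$.

Let $\delta=0$. Every $x\ne0$ with $\psi(x,0)\le0$ has $t>0$, because $\gamma\ge0$. So $0$ is the only solution of LRE if the formula is unsatisfiable. If it is satisfiable, then $0$ is not a solution, by Lemma 5.1(i) applied to $x^s$.

For the global version, let $\delta=1/(2n+2)$. A rational solution exists: minimize $\psi(\cdot,0)$, which amounts to solving finitely many convex quadratic programs, and use (2.1). Suppose that the formula is satisfiable, and take $s=2\delta$. Every $x$ with $t<\delta$ has $c(x)>c(x^s)$, so it is not weakly robust efficient. Hence every solution has $t\ge\delta$ and yields a satisfying assignment. ∎

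## 6. Conclusion

For strongly convex UMOPs with finitely many scenarios, we have shown that any decision can be replaced by an exactly locally robust efficient one at a loss of at most $\delta$. The number of convex subproblems is polynomial in $p$ and $G^2/(\mu\delta)$, and no regularity is required (Theorem 4.2). For quadratic problems, Section 5 identifies complexity barriers to a logarithmic dependence on $1/\delta$, to the case $\delta=0$, and to global efficiency. The polynomial bound has high degree, and we have not tested the method numerically.

The following questions remain open.

- Can the exponents in Theorem 4.2, particularly that of $p$, be reduced?
- Is there a polynomial bound for exact local weak efficiency when the objectives are only convex, for instance linear?
- For $\delta>0$ given in binary, is LRE equivalent to P-LCP, or is it hard for PPAD $\cap$ PLS?
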